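\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\st}{\le_{\mathrm{st}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Majorization and first exit times of\\ Ornstein--Uhlenbeck processes from balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Ornstein--Uhlenbeck processes (OUPs) in $\R^d$ with isotropic noise and drift matrix $A$, started at the origin and stopped on leaving a centered ball.
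Kersting, Orvieto, Proske and Lucchi showed that for $A=\theta I$, $\theta\ge0$, the mean exit time is asymptotically no larger than that of Brownian motion as $d\to\infty$.
We ask when one OUP exits no later than another in a fixed dimension.
Let $A$ be any real matrix and let $N$ be normal.
We prove that the exit time for $A+\theta I$ is stochastically at most the one for $N+\theta I$, for all radii and all $\theta\in\R$, if and only if a majorization condition holds: for every $k$, the $k$ smallest real parts of the eigenvalues have no larger sum for $A$ than for $N$.
For symmetric positive semidefinite matrices, the same condition yields a coupling in which the first process is at least as far from the origin as the second at all times.

In the plane, we also prove that adding a rigid rotation to a symmetric drift can only delay the exit, in the stochastic order.
\end{abstract}

\section{Introduction}

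An Ornstein--Uhlenbeck process (OUP) models a noisy system near an equilibrium. Given a real $d\times d$ matrix $A$, we write $X^A$ for the solution of
\begin{equation}\label{eq:oup}
  \mathrm{d}X_t=-AX_t\dd t+\sigma\dd B_t,\qquad X_0=0,
\end{equation}
where $\sigma>0$ is fixed and $B$ is a Brownian motion (BM) in $\R^d$. Its radial part and its first exit times are
\[
  \rho^A_t=\|X^A_t\|,\qquad \tau^A_L=\inf\{t\ge0:\rho^A_t=L\},\quad L>0.
\]
In a model of noisy gradient descent, $A$ is the Hessian at a minimum or a saddle, and $\tau_L^A$ is the time needed to escape from it. In a model of a network, the off-diagonal entries of $A$ are the interactions, which need not be symmetric.

For $A=\theta I$ the radial part is a diffusion, and the mean first exit time (MFET) is explicit \citep{GJ,Grebenkov,KOPL}. With $\lambda=\theta/\sigma^2$,
\begin{equation}\label{eq:mfet}
  \E\tau_L^{\theta I}=\frac{2}{\sigma^2}\int_0^L z^{1-d}e^{\lambda z^2}\int_0^z s^{d-1}e^{-\lambda s^2}\dd s\dd z .
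\end{equation}
\citet{KOPL} deduced that $\E\tau_L^{\theta I}\sim L^2/(\sigma^2d)=\E\tau_L^0$ as $d\to\infty$, for fixed $L$ and $\theta\ge0$. In this asymptotic sense the OUP is no slower than BM. Their comparison suggests an exact question:
\begin{center}
\emph{In a fixed dimension, when does one OUP exit no later than another?}
\end{center}

For scalar drifts one just compares the values of $\theta$. For matrices, $\rho^A$ is in general not a Markov process. As \citet{HJ} point out, even the mean is known explicitly only in the isotropic case or in the small-noise limit \citep{Zabczyk}. Two kinds of comparison are available. Symmetrization compares a diffusion with an isotropic one \citep{BLL,INRZ}. Inequalities for weighted sums of $\chi^2$ variables compare two anisotropic processes, but at a single time \citep{Okamoto,BDHP,Yu}. Neither orders the exit times of two anisotropic processes.

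Our answer uses the vector $\alpha(A)$ of real parts $\alpha_1(A)\le\dots\le\alpha_d(A)$ of the eigenvalues of $A$, counted with multiplicity. For $a,b\in\R^d$ with entries sorted increasingly, write
\begin{equation}\label{eq:maj}
  a\unlhd b\quad\text{if}\quad a_1+\dots+a_k\le b_1+\dots+b_k\quad\text{for }k=1,\dots,d.
\end{equation}
This is weak supermajorization \citep{MOA}. When the totals agree, it says that $a$ majorizes $b$, that is, $a$ is more spread out. We write $\tau\st\tau'$ if $\P(\tau>t)\le\P(\tau'>t)$ for all $t$.

\paragraph{Contributions} For the processes in Eq.~\eqref{eq:oup}, we
\begin{enumerate}
\item[(i)] prove, for arbitrary $A$ and normal $N$, that $\tau_L^{A+\theta I}\st\tau_L^{N+\theta I}$ for all $L>0$ and $\theta\in\R$ if and only if $\alpha(A)\unlhd\alpha(N)$ (Theorem~\ref{thm:main}),
\item[(ii)] construct under the same condition a coupling with $\rho^A_t\ge\rho_t^N$ for all $t$, provided that $A$ is also normal and $\alpha_1(A)+\alpha_2(A)\ge0$ (Theorem~\ref{thm:coupling}), and
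\item[(iii)] show that $\tau_L^{(A+A^\intercal)/2}\st\tau_L^A$ for every $2\times2$ matrix $A$, and for direct sums of such matrices (Theorem~\ref{thm:rotation}).
\end{enumerate}

\subsection{Structure of paper}

Section~\ref{sec:radial} derives a path-dependent SDE for the radial part of a planar OUP and shows that its drift is monotone. Section~\ref{sec:rearr} develops rearrangement inequalities for a discrete-time version of Eq.~\eqref{eq:oup}. Section~\ref{sec:order} states and proves the three theorems. Section~\ref{sec:discussion} discusses their meaning and limits, and Section~\ref{sec:conclusion} concludes. In all proofs we take $\sigma=1$, which amounts to replacing $L$ by $L/\sigma$.

\section{The radial process of an anisotropic OUP}\label{sec:radial}

The law of $\rho^A$ is unchanged by orthogonal conjugation of $A$. If $N$ is normal, its symmetric part $S$ commutes with its skew part $J$, so $e^{tJ}X^N_t$ is an OUP with drift matrix $S$. Since $e^{tJ}$ is orthogonal,
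\begin{equation}\label{eq:normal}
  \rho^N\ \text{has the same law as}\ \rho^{\diag\alpha(N)}.
\end{equation}

The basic case is the planar matrix
\[
  A_\beta=\diag(\theta-\beta,\theta+\beta),\qquad\beta\ge0 .
\]
Call a continuous path $r$ on $[0,\infty)$ \emph{admissible} if $r_0=0$ and $r_t>0$ for $t>0$. Let $U$ be uniform on $[0,2\pi)$ and let $w$ be an independent real BM. For admissible $r$ and $t>0$, set
\[
  \psi_s=U+w\Big(4\int_s^t r_u^{-2}\dd u\Big)\quad(0<s\le t),\qquad
  \mathcal H=\frac12r_t^2\cos\psi_t+\theta\int_0^tr_s^2\cos\psi_s\dd s,
\]
and
\begin{equation}\label{eq:mu}
  \mu_t(\beta,r)=\frac{\E[\cos\psi_t\,e^{\beta\mathcal H}]}{\E[e^{\beta\mathcal H}]}\in[-1,1].
\end{equation}
This number depends only on the restriction of $r$ to $[0,t]$.

\begin{lemma}\label{lem:sde}
The process $\rho=\rho^{A_\beta}$ has admissible paths and solves
\begin{equation}\label{eq:radial}
  \mathrm{d}\rho_t=\Big[\frac1{2\rho_t}-\theta\rho_t+\beta\mu_t(\beta,\rho)\rho_t\Big]\dd t+\mathrm{d}W_t
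\end{equation}
for a real BM $W$. Admissible solutions of this equation are unique in law.
\end{lemma}

\begin{proof}
Let $\Psi_t$ be twice the polar angle of $X_t$. By Girsanov's theorem and It\^o's formula, the law of $X$ on $[0,t]$ has density
\[
  \exp\Big(\theta t-\frac12X_t^\intercal A_\beta X_t-\frac12\int_0^t\|A_\beta X_s\|^2\dd s\Big)
\]
with respect to Wiener measure. In particular $\rho$ is admissible. We have
\[
  X^\intercal A_\beta X=\rho^2(\theta-\beta\cos\Psi),\qquad
  \|A_\beta X\|^2=\rho^2(\theta^2+\beta^2-2\theta\beta\cos\Psi).
\]
So the density is a functional of $\rho$ times $e^{\beta\mathcal H}$, with $\mathcal H$ evaluated at $(\rho,\Psi)$.

Under Wiener measure and given $\rho=r$, the polar angle is uniform at each positive time, and moves as a circular BM with clock $\int r^{-2}$. This is the skew-product representation \citep[Chapter~V]{RY}. Reading the angle backwards from time $t$ shows that $\Psi$ has the conditional law of $\psi$ modulo $2\pi$. Bayes' formula now gives, for the OUP,
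\begin{equation}\label{eq:filter}
  \E[\cos\Psi_t\mid\rho_s,\ s\le t]=\mu_t(\beta,\rho).
\end{equation}

By It\^o's formula, $\mathrm{d}\rho_t=[1/(2\rho_t)-\theta\rho_t+\beta\rho_t\cos\Psi_t]\dd t+\mathrm{d}\tilde B_t$ for a BM $\tilde B$ in the filtration of $X$. Define $W$ by Eq.~\eqref{eq:radial}. It is adapted to the filtration of $\rho$, and
\[
  W_t=\tilde B_t+\beta\int_0^t\rho_s\big(\cos\Psi_s-\mu_s(\beta,\rho)\big)\dd s .
\]
By Eq.~\eqref{eq:filter}, it is a martingale in that filtration. Its quadratic variation is $t$, so it is a BM. This is the innovation process of filtering theory \citep{FKK}.

For uniqueness, stop an admissible solution at time $n$ or on reaching level $n$, whichever comes first. The last two drift terms are then bounded. Removing them by Girsanov's theorem leaves a stopped two-dimensional Bessel process, and the density is a fixed functional of the stopped path. This determines the stopped law. Now let $n\to\infty$.
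\end{proof}

The next lemma says that a larger radius in the past makes the present drift more outward. Its proof adapts the duplication argument of \citet{Ginibre} for plane rotators.

\begin{lemma}\label{lem:ginibre}
Let $\theta\ge0$ and $0\le\beta'\le\beta$, and let $r'\le r$ be admissible paths. Then, for all $t>0$,
\[
  0\le\mu_t(\beta',r')\le\mu_t(\beta,r).
\]
\end{lemma}

\begin{proof}
Since $\mu_t(0,r')=0$, it suffices to prove the second inequality. By bounded convergence, we may replace the integral in $\mathcal H$ by its Riemann sum at the times $s_j=t(1-j/n)$, $0\le j<n$. Write $\psi_j$ for $\psi_{s_j}$. Then $\psi_0$ is uniform, the increments $\psi_j-\psi_{j-1}$ are independent centered Gaussians with variances $v_j$, and the weight has the form $\exp(\sum_j\kappa_j\cos\psi_j)$.

Take an independent system $\psi'$ for $(\beta',r')$. The assumptions give $0<v_j\le v_j'$ and $\kappa_j\ge\kappa_j'\ge0$. We must show that
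\begin{equation}\label{eq:duplicate}
  \E\Big[(\cos\psi_0-\cos\psi_0')\exp\sum_j(\kappa_j\cos\psi_j+\kappa_j'\cos\psi_j')\Big]\ge0 .
\end{equation}

Substitute $\psi_j=\xi_j-\eta_j$ and $\psi_j'=\xi_j+\eta_j$. We may take $\xi_0,\eta_0$ independent and uniform on $[0,2\pi)$, because their difference and sum are then independent and uniform modulo $2\pi$. The $j$th increments $(u,z)$ of $(\xi,\eta)$ have joint density proportional to
\[
  e^{-c_ju^2/2}\,e^{-c_jz^2/2}\,e^{c_j'uz},\qquad
  c_j=\frac1{v_j}+\frac1{v_j'}\ >\ c_j'=\frac1{v_j}-\frac1{v_j'}\ \ge\ 0 .
\]
Moreover,
\begin{align*}
  \cos\psi_0-\cos\psi_0'&=2\sin\xi_0\sin\eta_0,\\
  \kappa_j\cos\psi_j+\kappa_j'\cos\psi_j'&=(\kappa_j+\kappa_j')\cos\xi_j\cos\eta_j+(\kappa_j-\kappa_j')\sin\xi_j\sin\eta_j .
\end{align*}
Expand the weight and the factors $e^{c_j'uz}$ in power series. Termwise integration is justified by $c_j'<c_j$. Every term is a nonnegative constant times an integral of the form $\iint F(\xi)F(\eta)\dd\xi\dd\eta=(\int F)^2$. This proves Eq.~\eqref{eq:duplicate}.
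\end{proof}

\section{Rearrangement inequalities for Gaussian chains}\label{sec:rearr}

For a function $f\ge0$ on $\R^m$ or on the circle $\T=\R/\pi\mathbb Z$, let $f^*$ be its symmetric decreasing rearrangement. We use the standard facts that $\int fg\le\int f^*g^*$, and that $\int_Kf^*=\sup_{|E|=|K|}\int_Ef$ for a centered ball or arc $K$. We also need the following theorem.

\begin{theorem}[Riesz; Baernstein--Taylor]\label{thm:riesz}
Let $f,g,k\ge0$ be integrable functions on $\R^m$ or on $\T$, with $k$ symmetric decreasing. Then $\int f\,(k*g)\le\int f^*\,(k*g^*)$.
\end{theorem}

\begin{proof}
See \citet[Theorem~3.7]{LL} for $\R^m$ and \citet{BT} for $\T$.
\end{proof}

Let $K_r$ be the open centered ball of radius $r$, and let $\gamma$ be the standard Gaussian density. For an invertible $m\times m$ matrix $G$, define the chain
\[
  Z^G_0=0,\qquad Z^G_k=GZ^G_{k-1}+\zeta_k,
\]
where the $\zeta_k$ are independent with density $\gamma$. Write $G\sqsubseteq G'$ if
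\[
  \P(\|Z^G_k\|<r_k\text{ for }1\le k\le n)\le\P(\|Z^{G'}_k\|<r_k\text{ for }1\le k\le n)
\]
for all $n$ and all $r_1,\dots,r_n\ge0$. This relation is transitive, and is unaffected by orthogonal conjugation of either matrix. It also passes to direct sums:
\begin{equation}\label{eq:sum}
  G\sqsubseteq G'\quad\Longrightarrow\quad G\oplus F\sqsubseteq G'\oplus F .
\end{equation}
To see this, condition on the independent chain $Z^F$ and replace $r_k^2$ by $(r_k^2-\|Z_k^F\|^2)_+$.

We begin with a classical symmetrization argument in the spirit of \citet{BLL}.

\begin{lemma}\label{lem:triangular}
If the eigenvalues of $G$ have moduli $g_1,\dots,g_m>0$, then $G\sqsubseteq\diag(g_1,\dots,g_m)$.
\end{lemma}

\begin{proof}
Put $g=|\det G|^{1/m}$. For deterministic vectors $v_k$, let $Z_0=0$ and $Z_k=GZ_{k-1}+v_k+\zeta_k$. Let $Z'=Z^{gI}$. Denote by $E_k$ and $E_k'$ the events that these two chains satisfy the first $k$ constraints. We claim that
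\begin{equation}\label{eq:iso}
  \E[h(Z_k);E_k]\le\E[h^*(Z_k');E_k']
\end{equation}
for all $k\ge1$ and all bounded integrable $h\ge0$.

For $k=1$ this follows from $\int f_1f_2\le\int f_1^*f_2^*$ and $(1_{K_r}h)^*\le1_{K_r}h^*$. Assume the claim for $k$, and put $f=\gamma*(1_{K_{r_{k+1}}}h)$. The rearrangement of $x\mapsto f(Gx+v_{k+1})$ is $x\mapsto f^*(gx)$, so
\[
  \E[h(Z_{k+1});E_{k+1}]=\E[f(GZ_k+v_{k+1});E_k]\le\E[f^*(gZ_k');E_k'].
\]
By Theorem~\ref{thm:riesz}, $\int_Kf^*\le\int_K\gamma*(1_{K_{r_{k+1}}}h^*)$ for each centered ball $K$. The density of $gZ_k'$ on $E_k'$ is symmetric decreasing, hence a mixture of indicators of such balls. This proves Eq.~\eqref{eq:iso} for $k+1$. Taking $h=1_{K_{r_n}}$ gives $\P(E_n)\le\P(E_n')$.

Now put $G$ in real Schur form, $G=\left(\begin{smallmatrix}G_1&C\\0&G_2\end{smallmatrix}\right)$, where $G_1$ is either $1\times1$, or $2\times2$ with conjugate eigenvalues. Let $g_1$ be the modulus of its eigenvalues. The second component of $Z^G$ is independent of the noise in the first. Conditionally on it, the first component is a $G_1$-chain with deterministic shifts. The inequality just proved therefore gives $G\sqsubseteq g_1I\oplus G_2$. Induction and Eq.~\eqref{eq:sum} finish the proof.
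\end{proof}

To compare two anisotropic chains, we rearrange on circles instead. For the rest of this section we work in $\R^2$, with polar coordinates $(r,\varphi)$, and assume
\begin{equation}\label{eq:GD}
  D=\diag(d_1,d_2),\quad d_1\ge d_2>0,\qquad|\det G|=d_1d_2,\qquad\|G\|_{\mathrm{op}}\le d_1 .
\end{equation}

For a set $P$, let $\ell_P(r)\in[0,2\pi]$ be its angular measure on the circle of radius $r$. Define
\[
  P^\#=\{(r,\varphi):\operatorname{dist}(\varphi,\pi\mathbb Z)<\ell_P(r)/4\},\qquad
  p^\#=\int_0^\infty1_{\{p>u\}^\#}\dd u .
\]
If $p\ge0$ is even, then $p^\#(r,\cdot)$ is the rearrangement of $p(r,\cdot)$ on $\T$.

Call a bounded set \emph{horizontal} if, up to a null set, it equals $\{r<R(\varphi)\}$ with $R$ even, $\pi$-periodic and nonincreasing on $[0,\pi/2]$. Call it \emph{vertical} if $R$ is nondecreasing there instead. A horizontal and a vertical set overlap as little as possible, in the following sense.

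\begin{lemma}\label{lem:overlap}
Let $P_0$ be horizontal and $H_0$ vertical. Let $P,H$ be measurable sets with $|P\cap K_s|\ge|P_0\cap K_s|$ and $|H\cap K_s|\ge|H_0\cap K_s|$ for all $s$. Then $|P\cap H|\ge|P_0\cap H_0|$.
\end{lemma}

\begin{proof}
We have $\ell_{P_0\cap H_0}=(\ell_{P_0}+\ell_{H_0}-2\pi)_+$. The expression in parentheses is nonincreasing and eventually negative. Let $s\ge0$ be the radius at which it ceases to be positive. Then
\[
  |P_0\cap H_0|=|P_0\cap K_s|+|H_0\cap K_s|-|K_s|\le|P\cap K_s|+|H\cap K_s|-|K_s|\le|P\cap H|.\qedhere
\]
\end{proof}

Let $\mathcal V$ be the class of bounded functions $h\ge0$ that vanish at infinity, are even in each coordinate, are nonincreasing in $|x_1|$ and in $|x_2|$, and are nonincreasing in $|\cos\varphi|$ on each centered circle. Their level sets $\{h>u\}$, $u>0$, are vertical. Write $T_Gp(x)=p(G^{-1}x)/|\det G|$.

\begin{lemma}\label{lem:steps}
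Assume Eq.~\eqref{eq:GD}. Let $h\in\mathcal V$, and let $p\ge0$ be even, log-concave and of bounded support. Then
\begin{enumerate}
\item[(a)] $1_{K_r}h$, $\gamma*h$ and $h\circ D$ belong to $\mathcal V$,
\item[(b)] $\int(\gamma*p)^\#\,h\ge\int p^\#\,(\gamma*h)$,
\item[(c)] $\int(T_Gp)^\#\,h\ge\int p^\#\,(h\circ D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an even function $f$,
\begin{equation}\label{eq:polar}
  (\gamma*f)(r,\cdot)=\int_0^\infty k_{r,s}*f(s,\cdot)\;s\dd s,\qquad
  k_{r,s}(\varphi)=\frac1\pi e^{-(r^2+s^2)/2}\cosh(rs\cos\varphi).
\end{equation}
The convolution on the right is on $\T$, where $k_{r,s}$ is symmetric decreasing.

\emph{Part (a).} The claim for $1_{K_r}h$ is clear. On $\R$ and on $\T$, convolution with a symmetric decreasing kernel preserves symmetric monotonicity. Applied to each coordinate and to Eq.~\eqref{eq:polar}, this gives $\gamma*h\in\mathcal V$.

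For $h\circ D$, only monotonicity on circles needs checking. Change $(x_1^2,x_2^2)$ by $(\varepsilon,-\varepsilon)$ with $\varepsilon>0$. The squared coordinates of $Dx$ change by $d_2^2(\varepsilon,-\varepsilon)+((d_1^2-d_2^2)\varepsilon,0)$. Neither of these two moves increases $h$.

\emph{Part (b).} Fix $r$. By Theorem~\ref{thm:riesz} and Eq.~\eqref{eq:polar}, we have $\int_E(\gamma*p)(r,\cdot)\le\int_K(\gamma*p^\#)(r,\cdot)$ whenever $K\subset\T$ is a centered arc and $|E|=|K|$. Taking the supremum over $E$ yields
\[
  \int_K(\gamma*p)^\#(r,\cdot)\le\int_K(\gamma*p^\#)(r,\cdot).
\]
Equality holds for $K=\T$, so the inequality reverses on complements of centered arcs. The function $h(r,\cdot)$ is a mixture of indicators of such complements. Integrating over $r$ gives $\int(\gamma*p)^\#h\ge\int(\gamma*p^\#)h$, which is (b).

\emph{Part (c).} Fix $r>0$, and consider the ellipses $H=G^{-1}K_r$ and $H_0=D^{-1}K_r$. They have equal area, and $H_0$ is vertical. We first show that
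\begin{equation}\label{eq:ellipse}
  |H\cap K_s|\ge|H_0\cap K_s|\qquad\text{for all }s .
\end{equation}
The singular values of $G$ satisfy $d_1\ge g_1\ge g_2\ge d_2$. If $g_1=g_2$, then $H$ is a disc and Eq.~\eqref{eq:ellipse} is clear. Otherwise $\ell_H(s)$ is the measure of the set of angles with
\[
  \cos2\varphi<\frac{2r^2s^{-2}-g_1^2-g_2^2}{g_1^2-g_2^2}.
\]
The threshold is affine in $s^{-2}$, with slope at least that of the corresponding threshold for $H_0$. Hence $\ell_H-\ell_{H_0}$ is first nonnegative and then nonpositive as $s$ grows. Its total integral against $s\dd s$ is zero, and Eq.~\eqref{eq:ellipse} follows.

Let $P=\{p>u\}$ with $u>0$. This set is convex and symmetric, so $\ell_P$ is nonincreasing and $P^\#$ is horizontal. Lemma~\ref{lem:overlap} with $P_0=P^\#$ gives $|P\cap H|\ge|P^\#\cap H_0|$. Multiplying by $d_1d_2$, we obtain
\[
  |(GP)^\#\cap K_r|=|GP\cap K_r|\ge|DP^\#\cap K_r|\qquad\text{for all }r .
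\]
The set $DP^\#$ is horizontal too. Indeed, $D$ preserves the order of the rays in the first quadrant, and stretches them by a factor that is nonincreasing in $\varphi$. A second use of Lemma~\ref{lem:overlap} thus gives $|(GP)^\#\cap V|\ge|DP^\#\cap V|$ for every vertical set $V$. Take $V=\{h>v\}$, integrate over $u,v>0$, and divide by $d_1d_2$.
\end{proof}

\begin{proposition}\label{prop:planar}
Under Eq.~\eqref{eq:GD}, we have $D\sqsubseteq G$.
\end{proposition}

\begin{proof}
Fix $r_1,\dots,r_n>0$ and put $\chi_k=1_{K_{r_k}}$. We run the $G$-chain forwards and the $D$-chain backwards:
\[
  p_1=\chi_1\gamma,\quad p_{k+1}=\chi_{k+1}\,(\gamma*T_Gp_k),\qquad
  h_n=\chi_n,\quad h_k=\chi_k\,\big((\gamma*h_{k+1})\circ D\big).
\]
Each $p_k$ is even and log-concave \citep{Prekopa}, and $h_k\in\mathcal V$ by Lemma~\ref{lem:steps}(a). Multiplication by $\chi_k$ commutes with $\#$. Parts (b) and (c) of that lemma give
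\[
  \int p_{k+1}^\#h_{k+1}=\int(\gamma*T_Gp_k)^\#h_{k+1}\ge\int(T_Gp_k)^\#(\gamma*h_{k+1})\ge\int p_k^\#h_k .
\]
Hence $\int p_1^\#h_1\le\int p_n^\#h_n$. The left side equals $\int\gamma h_1$, the probability that $Z^D$ satisfies all constraints. The right side equals $\int p_n$, the same probability for $Z^G$.
\end{proof}

\section{Ordering the first exit times of $d$-dimensional OUPs}\label{sec:order}

\begin{theorem}\label{thm:main}
Let $A$ and $N$ be real $d\times d$ matrices, with $N$ normal. For the processes in Eq.~\eqref{eq:oup}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha(A)\unlhd\alpha(N)$.
\item[(b)] $\tau_L^{A+\theta I}\st\tau_L^{N+\theta I}$ for all $L>0$ and $\theta\in\R$.
\item[(c)] $\E(\tau_L^{A+\theta I})^m\le\E(\tau_L^{N+\theta I})^m$ for all $L>0$, $\theta\in\R$ and $m\in\mathbb N$.
\end{enumerate}
In particular, for symmetric $A$, both $\P(\tau_L^A>t)$ and $\E\tau_L^A$ are nondecreasing Schur-concave functions of the eigenvalues.
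\end{theorem}

\begin{remark}[Relation to prior work]\normalfont
For symmetric matrices, the single-time inequality $\rho^N_t\st\rho^A_t$ under (a) is known. The coordinate variances $\int_0^te^{-2as}\dd s$ are decreasing and log-convex in the eigenvalue $a$, so it follows from \citet[Theorem~1]{Yu}. Earlier results of this type are due to \citet{Okamoto} and \citet{BDHP}. An exit time, however, depends on the whole path.

The cases $N=(\tr A/d)I$ and $N=\diag\alpha(A)$ of (b) need only the classical symmetrization in Lemma~\ref{lem:triangular} and its proof. The first is close to Theorem~1.2 of \citet{INRZ} on mean exit times under incompressible drifts. What is new is the comparison between two anisotropic spectra, which rests on Proposition~\ref{prop:planar}, and the resulting characterization.

\citet[Proposition~2.22]{FP} prove that the principal Dirichlet eigenvalue of the isotropic OU operator on $P^tK$ is convex in $t$, for a symmetric convex body $K$ and positive definite $P$. After a linear change of coordinates, their deformation changes the noise and leaves the drift scalar, so it does not cover the present setting. Finally, the escape rate in the third step below is familiar from small-noise theory \citep{Kifer}. We include a short proof of the bounds we need.
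\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (c). The first two steps show that (a) implies (b), and the last two that (c) implies (a). Write $a=\alpha(A)$ and $b=\alpha(N)$. By Eq.~\eqref{eq:normal}, we may assume $N=\diag b$.

\emph{First step: passage to continuous time.} We claim that, for any matrices $A,A'$,
\begin{equation}\label{eq:limit}
  e^{-\delta A}\sqsubseteq e^{-\delta A'}\ \text{ for all }\delta>0\quad\Longrightarrow\quad\tau_L^A\st\tau_L^{A'}\ \text{ for all }L>0 .
\end{equation}
Fix $t>0$. Let $\delta=t/n$, $G=e^{-\delta A}$ and $\zeta_k=\delta^{-1/2}(B_{k\delta}-B_{(k-1)\delta})$. Then
\[
  X^A_{k\delta}-\sqrt\delta\,Z^G_k=\sum_{j=1}^kG^{k-j}\int_{(j-1)\delta}^{j\delta}\big(e^{-(j\delta-s)A}-I\big)\dd B_s .
\]
Each integral has expected norm $O(\delta^{3/2})$, and these powers of $G$ are uniformly bounded. So the maximal error over $k\le n$ has mean $O(\delta^{1/2})$. It follows that $\sqrt\delta\max_{k\le n}\|Z_k^G\|\to\max_{s\le t}\rho_s^A$ in probability, and likewise for $A'$. Stochastic order survives this limit. Since $\{\tau^A_L>t\}=\{\max_{s\le t}\rho^A_s<L\}$, Eq.~\eqref{eq:limit} follows.

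\emph{Second step: sufficiency.} Condition (a) is unchanged when $\theta I$ is added to both matrices, so take $\theta=0$. Choose $s$ such that $c_i=\min(b_i,s)$ satisfies $\sum_ic_i=\sum_ia_i$. The partial sums of $c$ agree with those of $b$ up to some index and are affine in $k$ afterwards, while those of $a$ are convex in $k$. Hence $a\unlhd c$, with equal totals.

By the Hardy--Littlewood--P\'olya lemma \citep[Lemma~2.B.1]{MOA}, $c$ is obtained from $a$, up to permutation, by finitely many \emph{transfers}. Each transfer changes two entries as follows:
\begin{equation}\label{eq:transfer}
  (\theta_0-\beta,\theta_0+\beta)\longmapsto(\theta_0-\beta',\theta_0+\beta'),\qquad0\le\beta'\le\beta .
\end{equation}
The matrices $D=e^{-\delta\theta_0}\diag(e^{\delta\beta},e^{-\delta\beta})$ and $G=e^{-\delta\theta_0}\diag(e^{\delta\beta'},e^{-\delta\beta'})$ satisfy Eq.~\eqref{eq:GD}. Therefore
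\[
  e^{-\delta A}\sqsubseteq e^{-\delta\diag a}\sqsubseteq e^{-\delta\diag c}\sqsubseteq e^{-\delta\diag b}.
\]
The first relation is Lemma~\ref{lem:triangular}. The second follows from Proposition~\ref{prop:planar} and Eq.~\eqref{eq:sum}. For the third, note that in one dimension $|x+\zeta|$ is stochastically increasing in $|x|$. So for scalars $g\ge g'>0$ we can couple the chains inductively with $|Z_k^g|\ge|Z_k^{g'}|$, and Eq.~\eqref{eq:sum} applies again. Now Eq.~\eqref{eq:limit} gives (b).

\emph{Third step: escape rates.} Put $\Lambda(A)=\sum_i(-\alpha_i(A))_+$. Bounding the Gaussian densities of the coordinates with $b_i<0$ gives
\begin{equation}\label{eq:upper}
  \P(\tau_L^N>t)\le\prod_{i:\,b_i<0}\P(|X^N_{i,t}|<L)\le C_Le^{-\Lambda(N)t},\qquad t\ge1 .
\end{equation}
Suppose that no $a_i$ vanishes, and let $\varepsilon>0$. We show that there are $L,c_0>0$ with
\begin{equation}\label{eq:lower}
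  \P(\tau_L^A>n)\ge c_0\,e^{-(\Lambda(A)+\varepsilon)n},\qquad n\in\mathbb N .
\end{equation}
Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with negative real part. Then $X_t^A=e^{-tA}Y+R_t$, where
\[
  Y=\int_0^\infty e^{sA}\Pi\dd B_s,\qquad
  R_t=\int_0^te^{(s-t)A}(I-\Pi)\dd B_s-\int_t^\infty e^{(s-t)A}\Pi\dd B_s .
\]

We have $\sup_t\E\|R_t\|^2<\infty$, and pathwise $R_t=R_k-A\int_k^tR_s\dd s+B_t-B_k$. By the inequalities of Gr\"onwall and Markov, there is an $M$ such that each event $F_k=\{\max_{k\le t\le k+1}\|R_t\|\le M\}$ has probability at least $e^{-\varepsilon}$.

Next, $M'=\sup_{s\ge0}\|e^{sA}\Pi\|_{\mathrm{op}}$ is finite, and $Y$ is a nondegenerate Gaussian vector in the range of $\Pi$. On this space, $e^{nA}$ has determinant $e^{-n\Lambda(A)}$ and maps the unit ball into the ball of radius $M'$. Hence $F=\{\|e^{-nA}Y\|\le1\}$ has probability at least $c_0e^{-n\Lambda(A)}$, with $c_0>0$ independent of $n$. (This is trivial if $\Pi=0$.)

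On $F\cap F_0\cap\dots\cap F_{n-1}$ we have $\rho_t^A\le M+M'$ for all $t\le n$. The Gaussian correlation inequality \citep{Royen} states that $\nu(C\cap C')\ge\nu(C)\nu(C')$ for a centered Gaussian measure $\nu$ and closed symmetric convex sets $C,C'$. It applies to our events after approximation by finitely many times. This gives Eq.~\eqref{eq:lower} for any $L>M+M'$.

\emph{Fourth step: necessity.} Assume (c), and take $\theta\notin\{-a_1,\dots,-a_d\}$. If $0<s<\Lambda(N+\theta I)$, then summing the moment inequalities and using Eq.~\eqref{eq:upper} shows that $\E\exp(s\tau_L^{A+\theta I})<\infty$ for every $L$. By Eq.~\eqref{eq:lower}, $s\le\Lambda(A+\theta I)$. Thus $\Lambda(N+\theta I)\le\Lambda(A+\theta I)$, and by continuity this holds for all $\theta$. At $\theta=-a_k$ we get
\[
  \sum_{i\le k}(a_k-b_i)\le\Lambda(N-a_kI)\le\Lambda(A-a_kI)=\sum_{i\le k}(a_k-a_i),
\]
which is (a).
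\end{proof}

\subsection{Pathwise comparison}

For a convex quadratic potential, and slightly beyond, the order can be realized on a single probability space for all times and radii at once.

\begin{theorem}\label{thm:coupling}
Let $d\ge2$, and let $A,N$ be normal with $\alpha(A)\unlhd\alpha(N)$ and $\alpha_1(A)+\alpha_2(A)\ge0$. Then $X^A$ and $X^N$ can be coupled so that, almost surely,
\[
  \|X_t^A\|\ge\|X^N_t\|\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
\emph{First step: reduction to the plane.} It suffices to couple the radial parts, since each process can then be sampled conditionally on its radial part. Couplings can be composed by the gluing lemma, and they extend to direct sums by adding the same independent coordinates to both sides. By Eq.~\eqref{eq:normal}, we may therefore follow the route from $a$ through $c$ to $b$ used in the proof of Theorem~\ref{thm:main}.

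The square of a one-dimensional OUP with rate $c_i$ solves $\mathrm{d}Y=(1-2c_iY)\dd t+2\sqrt Y\dd W$. The comparison theorem for one-dimensional SDEs \citep[Chapter~IX]{RY} thus handles the passage from $c$ to $b$.

A transfer does not decrease the sum of the two smallest entries, so $\theta_0\ge0$ in each use of Eq.~\eqref{eq:transfer}. It remains to couple $\rho^{A_\beta}\ge\rho^{A_{\beta'}}$ when $\theta\ge0$ and $0\le\beta'\le\beta$.

\emph{Second step: an auxiliary equation.} Let $\rho^{(0)}=\rho^{A_\beta}$, and let $W$ be its BM from Lemma~\ref{lem:sde}. For a bounded progressively measurable process $q\ge0$, consider
\begin{equation}\label{eq:aux}
  r_t=W_t+\int_0^t\Big[\frac1{2r_s}+(q_s-\theta)r_s\Big]\dd s .
\end{equation}
Suppose that $r,\tilde r$ are admissible solutions for $q\le\tilde q$. Then $\Delta=r-\tilde r$ is absolutely continuous, and $\dot\Delta\le\|q\|_\infty\Delta$ almost everywhere on $\{\Delta>0\}$. By Gr\"onwall's inequality, $r\le\tilde r$. In particular solutions are unique.

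For $q=0$ there is an adapted admissible solution $\underline r$. It is the square root of the strong solution of $\mathrm{d}Y=(2-2\theta Y)\dd t+2\sqrt Y\dd W$, $Y_0=0$, that is, a planar isotropic radial OUP.

For general $q$, first replace $q$ by $0$ on $[0,\varepsilon]$. The solution equals $\underline r$ up to time $\varepsilon$. Afterwards, $r-W$ solves an ODE that is locally Lipschitz while $r>0$. By comparison $r\ge\underline r$, so $1/r\le1/\underline r$, which is locally integrable. Gr\"onwall's inequality then bounds $r$ on compact time intervals, uniformly in $\varepsilon$. These solutions are therefore global, and they increase as $\varepsilon\downarrow0$. By dominated convergence, their limit is an adapted admissible solution of Eq.~\eqref{eq:aux}. Call it $r[q]$.

\emph{Third step: monotone iteration.} By Lemmas~\ref{lem:sde} and~\ref{lem:ginibre}, $\rho^{(0)}=r[\beta\mu(\beta,\rho^{(0)})]$. Define
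\[
  \rho^{(n+1)}=r\big[\beta'\mu(\beta',\rho^{(n)})\big].
\]
Lemma~\ref{lem:ginibre} and the second step give, inductively,
\[
  \rho^{(0)}\ge\rho^{(1)}\ge\rho^{(2)}\ge\dots\ge\underline r .
\]
All the drifts are bounded in modulus by the locally integrable function $1/(2\underline r)+(\theta+\beta)\rho^{(0)}$. So $\rho^{(n)}$ converges locally uniformly to an adapted admissible process $\rho'\le\rho^{(0)}$. Dominated convergence in Eq.~\eqref{eq:mu} gives $\mu_t(\beta',\rho^{(n)})\to\mu_t(\beta',\rho')$ for every $t>0$. Passing to the limit in Eq.~\eqref{eq:aux}, we see that $\rho'$ solves Eq.~\eqref{eq:radial} with $\beta'$ in place of $\beta$. By uniqueness in law, it is distributed as $\rho^{A_{\beta'}}$.
\end{proof}

\begin{corollary}\label{cor:trace}
Let $d\ge2$, let $A$ be symmetric positive semidefinite with $\tr A=d\theta$, and let $A^\circ$ be its diagonal part. There is a coupling in which, almost surely for all $L>0$,
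\[
  \tau_L^{0}\le\tau_L^{\diag(0,\dots,0,d\theta)}\le\tau_L^A\le\tau_L^{A^\circ}\le\tau_L^{\theta I}.
\]
\end{corollary}

\begin{proof}
The five spectra are nonnegative and increase in the order $\unlhd$. For $A$ and $A^\circ$, this is Schur's theorem that the eigenvalues of a symmetric matrix majorize its diagonal \citep[Chapter~9]{MOA}. The other relations are immediate from Eq.~\eqref{eq:maj}. Apply Theorem~\ref{thm:coupling} and glue the couplings.
\end{proof}

Thus, among convex quadratic potentials with a given Hessian trace, rank one gives the fastest exit and the isotropic potential the slowest. Deleting the interactions between the coordinates can only delay the exit. The MFET lies between $L^2/(\sigma^2d)$ and the value in Eq.~\eqref{eq:mfet}, so for fixed $\theta$ and $L$ the asymptotics of \citet{KOPL} hold uniformly over this class.

\subsection{The effect of rotation}

Theorem~\ref{thm:main} bounds the exit time of a non-normal OUP from above. In the plane there is also a lower bound.

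\begin{theorem}\label{thm:rotation}
Let $A$ be a real $2\times2$ matrix, or more generally orthogonally conjugate to a block diagonal matrix with blocks of size at most $2$. Then, for all $L>0$,
\[
  \tau_L^{(A+A^\intercal)/2}\st\tau_L^A\st\tau_L^{\diag\alpha(A)} .
\]
\end{theorem}

\begin{proof}
The second inequality is a case of Theorem~\ref{thm:main}. For the first, let $A$ be $2\times2$, and let $s_1\le s_2$ be the eigenvalues of $S=(A+A^\intercal)/2$. Along $\dot x=-Ax$ we have $\frac{\mathrm d}{\mathrm dt}\|x\|^2=-2x^\intercal Sx\le-2s_1\|x\|^2$. Hence $\|e^{-\delta A}\|_{\mathrm{op}}\le e^{-\delta s_1}$. Also $\det e^{-\delta A}=e^{-\delta(s_1+s_2)}$. Proposition~\ref{prop:planar} gives $e^{-\delta S}\sqsubseteq e^{-\delta A}$. By Eq.~\eqref{eq:sum} this extends to block diagonal matrices, and Eq.~\eqref{eq:limit} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

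\paragraph{Why does anisotropy speed up the exit?}
Spreading the spectrum at fixed trace leaves the spherical average of the inward force unchanged. But given its radial history, the particle is not uniformly distributed on the sphere. In a well, it favors the directions in which the force is weak. Eq.~\eqref{eq:radial} makes this exact in the plane: it is the isotropic radial SDE plus the term $\beta\mu_t\rho_t$. For $\theta\ge0$, Lemma~\ref{lem:ginibre} shows that this term points outward and grows with the past radius.

\paragraph{Could the coupling be obtained by correlating the two driving noises?}
Not if both are to be BMs in a common filtration $(\mathcal F_t)$. Suppose that $X,X'$ are such processes, with matrices $A_\beta,A_{\beta'}$ and $\beta>\beta'\ge0$. Put $Y=\|X\|^2$ and $Q=X_1^2-X_2^2$, define $Y',Q'$ likewise, and assume $Y\ge Y'$ at all times. We have
\[
  \E Y_s=2\int_0^se^{-2\theta u}\cosh(2\beta u)\dd u,\qquad
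  \E[Y_{2s}\mid\mathcal F_s]=e^{-2\theta s}\big(Y_s\cosh2\beta s+Q_s\sinh2\beta s\big)+\E Y_s .
\]
By the first identity, the nonnegative variables $Y_s-Y_s'$ and $\E[Y_{2s}-Y_{2s}'\mid\mathcal F_s]$ are $O(s^3)$ in $L^1$ as $s\downarrow0$. The second then forces $\E|\beta Q_s-\beta'Q_s'|=O(s^2)$. This is impossible, because $\E|Q_s|\sim\E|Q_s'|\sim4s/\pi$. This is why our proof averages out the angles before coupling the radii.

\paragraph{Should stirring not help the particle to escape?}
For BM, incompressible stirring never lowers the principal Dirichlet eigenvalue, which is the long-time escape rate; see the introduction of \citet{INRZ}. In an anisotropic well, however, rotation carries the particle away from the direction in which escape is easy. For
\[
  A=\begin{pmatrix}\theta-\beta&-\omega\\ \omega&\theta+\beta\end{pmatrix},
\]
Theorem~\ref{thm:rotation} places $\tau_L^A$ stochastically between the exit times for $A_\beta$ and $A_{\beta'}$, where $\beta'=\sqrt{(\beta^2-\omega^2)_+}$.

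\paragraph{What is not proved?}
All results concern isotropic noise and a start at the center of the ball. The necessity in Theorem~\ref{thm:main} uses all shifts $\theta$, including transient ones, and we do not claim it for a single shift. We do not know whether Theorem~\ref{thm:coupling} holds when $\alpha_1(A)+\alpha_2(A)<0$. We also leave open whether the first inequality of Theorem~\ref{thm:rotation} holds for every matrix when $d\ge3$.

\section{Conclusion}\label{sec:conclusion}

We asked when one OUP leaves a centered ball no later than another. If the slower process has a normal drift matrix, and the comparison is to hold for every radius and every added isotropic drift, the answer is exactly the majorization condition of Eq.~\eqref{eq:maj} (Theorem~\ref{thm:main}). For convex quadratic potentials, this condition orders the entire radial paths (Theorem~\ref{thm:coupling}). In the plane, the exit time for an arbitrary drift matrix lies between those given by its symmetric part and by the real parts of its eigenvalues (Theorem~\ref{thm:rotation}). None of these comparisons requires a limit in the dimension, the radius or the noise level.

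{\small
\begin{thebibliography}{99}

\bibitem[Baernstein and Taylor(1976)]{BT}
A.~Baernstein II and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.}, 43:245--268, 1976.

\bibitem[Bock et~al.(1987)]{BDHP}
M.~E. Bock, P.~Diaconis, F.~W. Huffer, and M.~D. Perlman. Inequalities for linear combinations of gamma random variables. \emph{Canad. J. Statist.}, 15:387--395, 1987.

\bibitem[Brascamp et~al.(1974)]{BLL}
H.~J. Brascamp, E.~H. Lieb, and J.~M. Luttinger. A general rearrangement inequality for multiple integrals. \emph{J. Funct. Anal.}, 17:227--237, 1974.

\bibitem[Faifman and Polterovich(2026)]{FP}
D.~Faifman and I.~Polterovich. The Faber--Krahn position of convex bodies and Gaussian measure inequalities. arXiv:2607.21539, 2026.

\bibitem[Fujisaki et~al.(1972)]{FKK}
M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 9:19--40, 1972.

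\bibitem[Ginibre(1970)]{Ginibre}
J.~Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 16:310--328, 1970.

\bibitem[Graczyk and Jakubowski(2008)]{GJ}
P.~Graczyk and T.~Jakubowski. Exit times and Poisson kernels of the Ornstein--Uhlenbeck diffusion. \emph{Stoch. Models}, 24:314--337, 2008.

\bibitem[Grebenkov(2015)]{Grebenkov}
D.~S. Grebenkov. First exit times of harmonically trapped particles: a didactic review. \emph{J. Phys. A}, 48:013001, 2015.

\bibitem[Hartmann and J\"oster(2024)]{HJ}
C.~Hartmann and A.~J\"oster. Risk-neutral limit of adaptive importance sampling of random stopping times. arXiv:2402.08476, 2024.

\bibitem[Iyer et~al.(2010)]{INRZ}
G.~Iyer, A.~Novikov, L.~Ryzhik, and A.~Zlato\v{s}. Exit times of diffusions with incompressible drift. \emph{SIAM J. Math. Anal.}, 42:2484--2498, 2010.

\bibitem[Kersting et~al.(2022)]{KOPL}
H.~Kersting, A.~Orvieto, F.~Proske, and A.~Lucchi. Mean first exit times of Ornstein--Uhlenbeck processes in high-dimensional spaces. arXiv:2208.04029, 2022.

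\bibitem[Kifer(1990)]{Kifer}
Y.~Kifer. Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states. \emph{Israel J. Math.}, 70:1--47, 1990.

\bibitem[Lieb and Loss(2001)]{LL}
E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, 2nd edition, 2001.

\bibitem[Marshall et~al.(2011)]{MOA}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2nd edition, 2011.

\bibitem[Okamoto(1960)]{Okamoto}
M.~Okamoto. An inequality for the weighted sum of $\chi^2$ variates. \emph{Bull. Math. Statist.}, 9:69--70, 1960.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Revuz and Yor(1999)]{RY}
D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, 3rd edition, 1999.

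\bibitem[Royen(2014)]{Royen}
T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem[Yu(2011)]{Yu}
Y.~Yu. Some stochastic inequalities for weighted sums. \emph{Bernoulli}, 17:1044--1053, 2011.

\bibitem[Zabczyk(1985)]{Zabczyk}
J.~Zabczyk. Exit problem and control theory. \emph{Systems Control Lett.}, 6:165--172, 1985.

\end{thebibliography}
}

\end{document}
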